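\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}_1}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The number of multilinear Pagerank vectors and the cost of continuation: a two-thirds law for perturbed uniform teleportation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multilinear Pagerank equation $x=\alpha Rx^{\otimes m}+(1-\alpha)v$ can have several stochastic solutions when $\alpha>1/m$. The method of Bucci and Poloni finds one by following a curve of solutions through its S-bends. We determine, up to logarithmic factors in the exponent, how the number of solutions and the cost of following this curve grow with the dimension $n$. Fix $m\ge2$ and $\alpha\in(1/m,1)$, and let $v$ be a random perturbation of size $n^{-9}$ of the uniform vector. For large $n$, the supremum over all stochastic $R$ of the expected number of solutions lies between $\exp(cn^{2/3})$ and $\exp(Cn^{2/3}\log^3n)$. The same bounds hold for the expected number of steps of a predictor-corrector method with a certified step size. More generally, for small polynomial perturbations of any teleportation vector with entries at least $n^{-O(1)}$, the exponent is, up to logarithmic factors, the largest $k$ such that $k$ of its entries are at most $k^{-3/2}$.
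\end{abstract}

\section{Introduction}

Let $e\in\mathbb{R}^n$ be the vector of all ones, and let $x^{\otimes m}$ be the $m$th Kronecker power of $x$. Call a vector or matrix \emph{stochastic} if it is nonnegative and its columns sum to $1$. Given $m\ge2$, a stochastic $R\in\mathbb{R}^{n\times n^m}$, a stochastic \emph{teleportation vector} $v$ and $\alpha\in[0,1)$, the \emph{multilinear Pagerank problem} of Gleich, Lim and Yu~\cite{GLY} asks for a stochastic solution of
\begin{equation}\label{mlpr}
H(x,\alpha):=\alpha Rx^{\otimes m}+(1-\alpha)v-x=0 .
\end{equation}

The solution is unique for $\alpha\le1/m$, and for larger $\alpha$ under conditions on $R$; see~\cite{BP,FT,GLY,LLNV}. Otherwise there may be several, and methods that increase $\alpha$ step by step can lose the solution they are tracking~\cite{MP}. Bucci and Poloni~\cite{BP} regard the solutions as a curve in $(x,\alpha)$ and follow it through its S-bends. A related method for Z-eigenpairs appears in~\cite{KLL}. The experiments in~\cite{BP}, on small tensors with $v=e/n$, record no failures, and that paper ends by asking how the method scales.

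The general estimates that bear on this question are exponential. B\'ezout's theorem allows $m^{n-1}$ isolated solutions. A random $v$ makes the curve regular~\cite{CMY}, but regularity does not bound its length. For smooth self-maps of a ball, Attias, Dagan, Daskalakis, Yao and Zampetakis~\cite{ADDYZ} give a smoothed bound for path following that is exponential in the dimension. For general Brouwer maps, Goldberg, Papadimitriou and Savani~\cite{GPS} construct homotopy paths with exponentially many reversals.

We show that for~\eqref{mlpr} the growth rate is set by the small entries of the teleportation vector, through the number
\begin{equation}\label{kappa}
\kappa(v)=\max\{k\ge1:\ \text{at least $k$ entries of $v$ are at most }k^{-3/2}\}.
\end{equation}
We have $\kappa(e/n)=\lfloor n^{2/3}\rfloor$. Since at least half of the entries of any stochastic $v$ are at most $2/n$, we always have $\lfloor(n/2)^{2/3}\rfloor\le\kappa(v)\le n$.

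Fix $m$ and a target value $\alpha_*<1$. Draw $v$ uniformly from the ball of stochastic vectors with a positive centre $\bar v$ and radius $\rho\le\frac14\min_i\bar v_i$. We prove that for \emph{every} $R$ the expected number of solutions is at most
\[
\exp\bigl(C\kappa(\bar v)\log^2n\,\log(1/\rho)\bigr),
\]
where $C$ depends only on $m$ and $\alpha_*$ (Theorem~\ref{thm:count}). The same quantity, times $\log(1/\varepsilon)$, bounds the expected number of predictor-corrector steps needed to reach residual $\varepsilon$ (Theorem~\ref{thm:steps}). This second bound assumes exact arithmetic and uses a certified step size in place of the heuristic one of~\cite{BP}.

For $\alpha_*>1/m$, $\min_i\bar v_i\ge n^{-O(1)}$ and $\rho=n^{-8}\min_i\bar v_i$, both bounds are sharp up to logarithmic factors in the exponent (Corollary~\ref{cor:sharp}). With $\bar v=e/n$, the worst case is therefore $\exp(n^{2/3+o(1)})$ for every order and every damping factor above the uniqueness threshold. The lower bounds need no randomness. They come from tensors for which every path of solutions has that many S-bends.

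The power $3/2$ in~\eqref{kappa} arises as follows. A sample of $t$ states drawn from $x$ determines the entries of the Jacobian to about $t^{-1/2}$. In each equation, the terms that the sample cannot estimate involve a set of states of total mass about $1/t$. Replacing these terms by linear ones causes an error of about $t^{-3/2}$, which teleportation absorbs when $v_i$ is larger than this.

Section~\ref{sec:structure} turns this idea into a deterministic covering theorem. Section~\ref{sec:number} bounds the number of solutions, and Section~\ref{sec:curve} bounds the cost of continuation. Section~\ref{sec:bends} constructs the matching examples, and Section~\ref{sec:concl} concludes.

\section{Structure of approximate solutions}\label{sec:structure}

Throughout, $n\ge3$, and $m\ge2$ and $\alpha_*\in(0,1)$ are fixed. The letters $C,c$ denote positive constants that depend only on $m$ and $\alpha_*$ and may change from line to line. Inequalities and absolute values of vectors and matrices are entrywise, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\Z$ for the set of stochastic vectors, $v_{\min}=\min_iv_i$, and $x(S)=\sum_{j\in S}x_j$. The Jacobian matrix of $Rx^{\otimes m}$ is $P_x$, and the $i$th row of $R$ is $R_i$.

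A \emph{test} is a polynomial $p(x)=g^Tx^{\otimes j}$ with $1\le j\le m$ and $g\in[0,1]^{n^j}$. For a vector $\ell\ge0$ and $0<\xi\le1$, set
\[
\mathcal B(\ell,\xi)=\{x\in\Z:\ 0\le x-\ell\le\xi x\},
\]
so that $\mathcal B(0,1)=\Z$. Our first lemma combines Maurey's empirical method~\cite{Pi}, Hoeffding's variance decomposition~\cite{Ho} and the usual median trick. Sampling is used in a similar spirit for Nash equilibria in~\cite{LMM}.

\begin{lemma}\label{lem:sample}
Let $t\ge1$ be an integer, and let at most $2n^2$ tests be given. Then $\mathcal B(\ell,\xi)$ can be partitioned into at most $\exp(Ct\log^2n)$ cells such that, for each given test $p$ and all $x,y$ in the same cell,
\begin{equation}\label{sample}
|p(x)-p(y)|\le C\xi\bigl(w_p(x)+w_p(y)\bigr),\qquad
w_p(x)^2=\frac{p(x)}t\Bigl(\|\nabla p(x)\|_\infty+\frac1t\Bigr).
\end{equation}
In particular, $\sqrt p$ and $p$ vary by at most $C\xi t^{-1/2}$ on each cell.
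\end{lemma}

\begin{proof}
Fix $x\in\mathcal B(\ell,\xi)$. Let $Y$ be the $i$th unit vector with probability $(x_i-\ell_i)/\xi\le x_i$, and zero with the remaining probability. Set $\hat x=\ell+\frac\xi t(Y_1+\dots+Y_t)$, with independent copies $Y_s$ of $Y$. Then
\[
\E\hat x=x,\qquad 0\le\E\,\hat x\hat x^T\le xx^T+\tfrac{\xi^2}t\diag(x).
\]
Take independent copies $\hat x_1,\dots,\hat x_m$ of $\hat x$. For a test $p(x)=g^Tx^{\otimes j}$, the variable $Z=g^T(\hat x_1\otimes\dots\otimes\hat x_j)$ has mean $p(x)$. Let $X=(X_1,\dots,X_j)$ consist of independent indices with distribution $x$. Since $g\ge0$,
\[
\E Z^2\le g^T\Bigl(xx^T+\tfrac{\xi^2}t\diag(x)\Bigr)^{\otimes j}g
=\sum_{S\subseteq\{1,\dots,j\}}\Bigl(\frac{\xi^2}t\Bigr)^{|S|}\E\bigl[\E(g_X\mid X_s,\,s\in S)^2\bigr].
\]
The last expectation equals $p(x)^2$ if $S$ is empty. It is at most $p(x)\|\nabla p(x)\|_\infty$ if $|S|=1$, and at most $p(x)$ in all cases. Hence $Z$ has variance at most $2^m\xi^2w_p(x)^2$.

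By Chebyshev's inequality, $|Z-p(x)|\le C\xi w_p(x)$ with probability at least $3/4$. The median of $O(\log n)$ independent repetitions violates this bound with probability at most $1/(4n^2)$. Thus some outcome of the whole experiment gives accurate medians for all the tests. Assign $x$ to one such outcome. There are at most $(n+1)^{Ct\log n}$ outcomes, and the medians depend only on the outcome, $\ell$ and $\xi$. This proves~\eqref{sample}.

The last assertion follows from $w_p^2\le(m+1)p/t$ and $p\le1$.
\end{proof}

We also need a standard comparison principle.

\begin{lemma}\label{lem:compare}
Let $x,y>0$, $M\ge0$, $\theta>0$ and $E\subseteq\{1,\dots,n\}$. Suppose that $y_i\le\theta x_i$ for $i\in E$, and that for $i\notin E$
\[
b_i:=x_i-(Mx)_i>0,\qquad y_i-(My)_i\le\theta b_i .
\]
Then $y\le\theta x$.
\end{lemma}

\begin{proof}
If $r=\max_iy_i/x_i>\theta$, the maximum is attained at some $i\notin E$. Then $rx_i=y_i\le\theta b_i+r(Mx)_i<rx_i$, a contradiction.
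\end{proof}

\begin{thm}\label{thm:cover}
Let $R$ and $v>0$ be stochastic, $0\le\alpha\le\alpha_*$ and $0<\eta\le v_{\min}$. The set
\[
\mathcal X=\Bigl\{x\in\Z:\ |H(x,\alpha)|\le\frac\eta{12}(1-\alpha)v\Bigr\}
\]
is a union of at most $\eta^{-C\kappa(v)\log^2n}$ sets of diameter at most $2\eta$ in the $1$-norm.
\end{thm}

\begin{proof}
Write $\kappa=\kappa(v)$, $u=(1-\alpha)v$ and $E=\{i:v_i\le(\kappa+1)^{-3/2}\}$. By~\eqref{kappa}, $|E|\le\kappa$. Let $L\ge1$ and an integer $t\ge L$ be parameters to be chosen, and put $a=L/t$. Until they are chosen, the constants $C$ do not depend on them. We refine a partition of $\mathcal X$ in four steps.

\emph{1. The exceptional coordinates.} Each entry of $x\in\mathcal X$ lies in $[(1-\alpha_*)\eta/2,1]$. Hence we can split $\mathcal X$ into at most $(C\eta^{-2})^\kappa$ cells such that any $x,y$ in the same cell satisfy
\begin{equation}\label{exc}
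y_i\le(1+\eta/2)x_i\qquad(i\in E).
\end{equation}

\emph{2. A threshold for each row.} Refine the partition by Lemma~\ref{lem:sample}, with $\ell=0$, $\xi=1$ and the tests $(P_x)_{ij}/m$. In each cell, let $\hat P$ be the value of $P_x$ at one of its points. Then $|(P_x)_{ij}-\hat P_{ij}|\le Ct^{-1/2}$ throughout the cell.

For each $i$, order the indices $j$ by decreasing $\hat P_{ij}$, and let $S_{ik}$ consist of the first $k$ of them. Refine again, with the tests $x(S_{ik})$. If $L$ is large, each $\sqrt{x(S_{ik})}$ varies by at most $\sqrt a/2$ on a cell.

Fix a cell and a point $x'$ in it. For each $i$, take the least $k$ with $x'(S_{ik})\ge a$, and let $\lambda_i$ be the $k$th largest entry of row $i$ of $\hat P$. Put $T_i=\{j:\hat P_{ij}>\lambda_i\}\subseteq S_{i,k-1}$. Every $x$ in the cell satisfies
\begin{equation}\label{quantile}
x(T_i)\le4a,\qquad x(\{j:\hat P_{ij}\ge\lambda_i\})\ge a/4 .
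\end{equation}

\emph{3. Splitting the equations.} Let $\theta_{ij}=\lambda_i/\hat P_{ij}$ for $j\in T_i$ and $\theta_{ij}=1$ otherwise, and let $\Theta_i=\diag(\theta_{i1},\dots,\theta_{in})$. Define
\begin{align*}
B_i(x)&=R_i(\Theta_ix)^{\otimes m},\\
M_{ij}(x)&=(1-\theta_{ij})\sum_{s=1}^mR_i\bigl((\Theta_ix)^{\otimes(s-1)}\otimes e_j\otimes x^{\otimes(m-s)}\bigr),
\end{align*}
where $e_j$ is the $j$th unit vector. Both $B_i$ and $M_{ij}/m$ are tests, and $M_{ij}=0$ for $j\notin T_i$. Telescoping gives
\begin{equation}\label{split}
R_ix^{\otimes m}=B_i(x)+(M(x)x)_i .
\end{equation}

We claim that $B_i$ is well suited to sampling. We have $\partial_jB_i(x)=\theta_{ij}(P_{\Theta_ix})_{ij}$, and the entries of $P_{\Theta_ix}$ and $P_x$ differ by at most $m^2\|x-\Theta_ix\|_1\le4m^2a$. Therefore, on the cell,
\[
\bigl|\partial_jB_i(x)-\min(\hat P_{ij},\lambda_i)\bigr|\le\delta:=CLt^{-1/2}.
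\]
Thus $\|\nabla B_i(x)\|_\infty\le\lambda_i+\delta$. By Euler's identity and~\eqref{quantile},
\[
mB_i(x)=\sum_jx_j\partial_jB_i(x)\ge\tfrac a4(\lambda_i-\delta).
\]
Hence $\|\nabla B_i\|_\infty\le4mB_i/a+2\delta$. It follows that $w_{B_i}^2\le C(B_i^2/L+Lt^{-3/2}B_i)$, and so
\begin{equation}\label{wB}
w_{B_i}(x)\le C\bigl(L^{-1/2}B_i(x)+a^{3/2}\bigr).
\end{equation}
The polynomials $B_i$ and $M_{ij}$ are kept in all later refinements of this cell.

\emph{4. Halving the cells.} Suppose that a cell lies in $\mathcal B(\ell,\xi)$ with $\xi>\eta$. Initially this holds with $\ell=0$ and $\xi=1$. Refine it by Lemma~\ref{lem:sample}, with this $\ell$ and $\xi$ and the tests $B_i$ and $M_{ij}/m$. For $x,y$ in one new cell, \eqref{wB} and~\eqref{quantile} give
\begin{align*}
|B_i(y)-B_i(x)|&\le C\xi\bigl(L^{-1/2}(B_i(x)+B_i(y))+a^{3/2}\bigr),\\
|(M(y)y-M(x)y)_i|&\le C\xi t^{-1/2}y(T_i)\le C\xi a^{3/2}.
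\end{align*}
For $i\notin E$ we have $u_i\ge(1-\alpha_*)(\kappa+1)^{-3/2}$. Choose $L$ to be a large constant, and then $t$ to be a large constant multiple of $\kappa+1$. With $\tau=\xi/12$, the two right-hand sides are then at most $\tau(B_i(x)+B_i(y)+u_i)$ and $\tau u_i$, respectively, for $i\notin E$. In particular, $B_i(y)\le(1+3\tau)B_i(x)+2\tau u_i$.

By~\eqref{split} and the definition of $\mathcal X$, for $i\notin E$,
\begin{align*}
b_i:=x_i-\alpha(M(x)x)_i&\ge\alpha B_i(x)+(1-\tau)u_i>0,\\
y_i-\alpha(M(x)y)_i&\le(1+3\tau)\alpha B_i(x)+(1+4\tau)u_i\le(1+6\tau)b_i .
\end{align*}
Lemma~\ref{lem:compare} and~\eqref{exc} now yield $y\le(1+\xi/2)x$ for all $x,y$ in the new cell. If $\ell'$ is its entrywise infimum, the new cell therefore lies in $\mathcal B(\ell',\xi/2)$.

After $\lceil\log_2(1/\eta)\rceil$ halvings, each cell lies in some $\mathcal B(\ell,\xi)$ with $\xi\le\eta$, and so has diameter at most $2\eta$. Each use of Lemma~\ref{lem:sample} multiplies the number of cells by at most $\exp(C\kappa\log^2n)$, which gives the stated count.
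\end{proof}

\section{The number of solutions}\label{sec:number}

Theorem~\ref{thm:cover} does not exclude large clusters of nearby solutions. We control these by averaging over $v$.

Let $d=n-1$ and $\Delta_s=\{x\in\mathbb{R}^n:e^Tx=s\}$. Volumes are $d$-dimensional, and $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. For $x\in\Delta_1$ we regard the Jacobian
\[
J[x,\alpha]=\begin{bmatrix}\alpha P_x-I&Rx^{\otimes m}-v\end{bmatrix}
\]
as a map $\Delta_0\times\mathbb{R}\to\Delta_0$, and $A_x=I-\alpha P_x$ as a map $\Delta_0\to\Delta_0$. On $\Z$, the first two derivatives of $Rx^{\otimes m}$ have norms at most $m\sqrt n$ and $m^2n$, as one sees by passing through the $1$-norm. Hence
\[
\Lambda=3m^2n
\]
bounds both the norm and the Lipschitz constant of $J$ on $\Z\times[-1,1]$.

In this section and the next, $\bar v>0$ is stochastic, $0<\rho\le\bar v_{\min}/4$, and $V$ is the ball in $\Delta_1$ with centre $\bar v$ and radius $\rho$. We write $\Gamma$ for any quantity of the form
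\begin{equation}\label{Gamma}
\Gamma=\exp\bigl(C\kappa(\bar v)\log^2n\,\log(1/\rho)\bigr).
\end{equation}
Since $\rho\le1/(4n)$, fixed powers of $\Lambda$ and $1/\rho$ can be absorbed into $\Gamma$. Finally, let $F_\alpha(x)=x-\alpha Rx^{\otimes m}$, restricted to $\Z$. Its derivative is $A_x$, and~\eqref{mlpr} reads $F_\alpha(x)=(1-\alpha)v$.

\begin{lemma}\label{lem:integral}
For every stochastic $R$ and $0\le\alpha\le\alpha_*$,
\[
\int_{F_\alpha^{-1}((1-\alpha)V)}\ \prod_{i=1}^{d-2}\sigma_i(A_x)\,dx\ \le\ \Gamma\,(1-\alpha)^d\vol V .
\]
\end{lemma}

\begin{proof}
For $S\subseteq\Delta_{1-\alpha}$, let $\mu(S)$ be the integral of the same function over $F_\alpha^{-1}(S)$. Put $\omega=(1-\alpha_*)\rho/(12m^2)$. Then $\Lambda\omega\le1/16$, $2d\omega\le1$ and $(1+\omega)^d\le2$.

Fix $v\in\Delta_1$ with $\|v-\bar v\|\le2\rho$. Then $v\ge\bar v/2$, so $v_{\min}\ge2\rho$. Moreover, $\kappa(v)$ entries of $\bar v$ are at most $(\kappa(v)/2)^{-3/2}$, so $\kappa(v)\le2\kappa(\bar v)+1$. Let
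\[
\mathcal X(\delta)=\{x\in\Z:\|F_\alpha(x)-(1-\alpha)v\|\le\delta\}.
\]
For $\delta\in\{\omega^6,\omega^7\}$, apply Theorem~\ref{thm:cover} with $\eta=\delta/(2\omega)$. It shows that $\mathcal X(\delta)$ is a union of at most $\omega^{-k}$ closed cells of diameter at most $\delta/\omega$, where $k\ge2$ is a constant multiple of $\kappa(\bar v)\log^2n$.

We first bound the number of small singular values. Let $x_0\in\mathcal X(\omega^7)$, and suppose that $A_{x_0}$ has $q$ singular values at most $\omega^4$. Consider the $q$-dimensional ball of radius $\omega^4$ around $x_0$ in the corresponding right singular directions. It lies in $\Z$, because all entries of $x_0$ exceed $\omega$. On this ball the residual is at most $\omega^7+\omega^8+\Lambda\omega^8/2\le\omega^6$. So the ball is covered by $\omega^{-k}$ sets of diameter at most $\omega^5$, and comparing $q$-dimensional volumes gives $q\le k$.

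Now put $\delta=\omega^7$, and take a cell of $\mathcal X(\delta)$ and a point $x_0$ in it. Let $q$ be as above, increased to $2$ if necessary, and set $\Pi=\prod_{i\le d-q}\sigma_i(A_{x_0})$. On the cell, $\|A_x-A_{x_0}\|\le\Lambda\omega^6\le\omega^5$. Hence the integrand is at most $\Lambda^q(1+\omega)^d\Pi\le2\Lambda^q\Pi$.

On the cell, $F_\alpha$ differs from its linearization at $x_0$ by at most $\Lambda\omega^{12}/2\le\omega\delta$. Thus $A_{x_0}(x-x_0)$ lies in a fixed ball of radius $(1+\omega)\delta$. Use this fact in the first $d-q$ singular directions, and $\|x-x_0\|\le\omega^6$ in the others. If $\beta_j$ is the volume of the unit ball of $\mathbb{R}^j$, the cell has volume at most
\[
2\beta_{d-q}\,\delta^{d-q}\,\Pi^{-1}(2\omega^6)^q .
\]
Since $\beta_{j-1}\le j\beta_j$, the integral over the cell is at most
\[
4(2d\Lambda/\omega)^q\beta_d\delta^d\le4\omega^{-3k}\beta_d\delta^d.
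\]
Summing over the cells, we find $\mu(U)\le4\omega^{-4k}\vol U$ for the ball $U$ of radius $\delta$ around $(1-\alpha)v$.

Integrate this inequality over all centres in the $\delta$-neighbourhood of $(1-\alpha)V$. As $\delta\le\omega(1-\alpha)\rho$, these centres are admissible, and the neighbourhood has at most twice the volume of $(1-\alpha)V$. Fubini's theorem gives $\mu((1-\alpha)V)\le8\omega^{-4k}(1-\alpha)^d\vol V$.
\end{proof}

\begin{thm}\label{thm:count}
Let $R$ be stochastic, $0\le\alpha\le\alpha_*$, and $v$ uniformly distributed in $V$. The expected number of stochastic solutions of~\eqref{mlpr} is at most $\Gamma$.
\end{thm}

\begin{proof}
By the area formula~\cite[Section~3.2]{Fe}, this expectation equals
\[
\frac1{(1-\alpha)^d\vol V}\int_{F_\alpha^{-1}((1-\alpha)V)}|\det A_x|\,dx .
\]
The two smallest singular values of $A_x$ are at most $\Lambda$, so Lemma~\ref{lem:integral} applies.
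\end{proof}

\section{Following the curve of solutions}\label{sec:curve}

Let $\Phi(x,\alpha)=(x-\alpha Rx^{\otimes m})/(1-\alpha)$. The solutions of~\eqref{mlpr} form the level set $\Phi=v$, on which the derivative of $\Phi$ is $-J/(1-\alpha)$. Call $v>0$ \emph{regular} if $J$ is surjective at every stochastic solution with $0\le\alpha\le\alpha_*$. By Sard's theorem, almost every $v$ is regular.

For regular $v$, the solutions form a smooth curve. They are strictly positive, and $(v,0)$ is the only one with $\alpha=0$, where the curve is transversal to that hyperplane. As in~\cite[Section~3]{BP} and~\cite{CMY}, the branch leaving $(v,0)$ is therefore a simple arc that reaches $\alpha_*$. Let $\mathcal S^*$ be this arc up to its first point with $\alpha=\alpha_*$, and let $\gamma(t)$, $0\le t\le t_*$, be its parametrization by arc length.

\subsection{The algorithm}

We use the tangent predictor and Moore--Penrose corrector of~\cite{AG,BP}, working inside $\Delta_1\times\mathbb{R}$. Where $J[y]$ is surjective, let $T(y)$ be a unit vector in its kernel. At $(v,0)$ we choose $T$ so that $\alpha$ increases. Elsewhere we choose it so that the determinant of $J[y]$ bordered by the row $T(y)^T$, in fixed bases, keeps the same sign. The step size is one tenth of
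\[
r(y)=\min\bigl\{\sigma_d(J[y])/\Lambda,\ v_{\min}(\alpha_*-\alpha)\bigr\},\qquad y=(x,\alpha).
\]
The function $r$ is $1$-Lipschitz on $\Z\times[-1,1]$. Each step requires two Jacobians and their factorizations.

\begin{algorithm}[h]
\caption{Predictor-corrector method with certified step size}\label{alg}
\begin{algorithmic}
\REQUIRE stochastic $R$ and $v>0$, target $\alpha_*$, tolerance $0<\varepsilon\le1/2$
\STATE $y_0=(x_0,\alpha_0)\leftarrow(v,0)$; \ $k\leftarrow0$
\WHILE{$\alpha_*-\alpha_k>\varepsilon/(2\Lambda)$}
\STATE $\hat y\leftarrow y_k+\frac1{10}r(y_k)T(y_k)$ \hfill (predictor)
\STATE $y_{k+1}=(x_{k+1},\alpha_{k+1})\leftarrow\hat y-J[\hat y]^+H(\hat y)$ \hfill (corrector)
\STATE $k\leftarrow k+1$
\ENDWHILE
\RETURN $x_k$
\end{algorithmic}
\end{algorithm}

\subsection{The number of steps}

The next lemma is a condition-length estimate of a familiar kind; compare~\cite{Sh} and~\cite{ADDYZ}. We prove the version that we need.

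\begin{lemma}\label{lem:track}
Let $v$ be regular, and put $\beta=\alpha_*-\varepsilon/(3\Lambda)$.
\begin{enumerate}
\item There are $0=t_0<t_1<\dots<t_*$ with $\|y_k-\gamma(t_k)\|\le r(\gamma(t_k))/100$ and $t_{k+1}-t_k\le v_{\min}$.
\item Algorithm~\ref{alg} stops after at most $17\int_{\mathcal S^*\cap\{\alpha\le\beta\}}r^{-1}\,ds$ steps, where $ds$ is arc length. It returns a stochastic $x$ with $\|H(x,\alpha_*)\|\le\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Suppose that $t_k$ has been found, and write $z=\gamma(t_k)$ and $r=r(z)$. Solutions satisfy $x\ge(1-\alpha)v$, so the ball of radius $r/2$ around $z$ lies in $\Z\times[-1,\alpha_*)$. On this ball $\|J^+\|\le2/(\Lambda r)$. Differentiating $JT=0$ gives $dT=-J^+(dJ)T$, so $T$ is $(2/r)$-Lipschitz there. All points below lie in this ball.

The step size $\tau=r(y_k)/10$ lies in $[0.099r,0.101r]$. Put $z'=\gamma(t_k+\tau)$ and $\xi=\hat y-z'$. Since $\gamma'=T(\gamma)$,
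\[
\|\xi\|\le0.01r+0.02\tau+\tau^2/r\le0.03r .
\]
As $H(z')=0$, we have $\|H(\hat y)-J[\hat y]\xi\|\le\Lambda\|\xi\|^2/2$. With $\theta=T(\hat y)^T\xi$, it follows that
\[
\|y_{k+1}-z'-\theta T(\hat y)\|\le\|\xi\|^2/r .
\]
Set $t_{k+1}=t_k+\tau+\theta$. Then
\[
\|y_{k+1}-\gamma(t_{k+1})\|\le\frac{\|\xi\|^2+2|\theta|\,\|\xi\|+\theta^2}r\le0.0036r .
\]
Moreover, $t_{k+1}-t_k\in[0.069r,0.131r]$, so $r(\gamma(t))\in[0.869r,1.131r]$ on $[t_k,t_{k+1}]$. This completes the induction.

2. Let $\delta$ be the difference between $\alpha_*$ and the last coordinate of $z$. Then $r\le\delta$, and $\alpha_*-\alpha_k\in[0.99\delta,1.01\delta]$. If step $k$ is taken, then $\alpha_*-\alpha\ge0.869\delta\ge\varepsilon/(3\Lambda)$ on $\gamma([t_k,t_{k+1}])$. This arc contributes at least $0.069/1.131>1/17$ to the integral, which is finite by compactness. At termination, $\|H(x_k,\alpha_*)\|\le\Lambda\|(x_k,\alpha_*)-z\|\le1.01\Lambda\delta\le\varepsilon$.
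\end{proof}

\begin{thm}\label{thm:steps}
Let $R$ be stochastic, $0<\varepsilon\le1/2$, and $v$ uniformly distributed in $V$. With probability one, Algorithm~\ref{alg} returns a stochastic $x$ with $\|H(x,\alpha_*)\|\le\varepsilon$. Its expected number of steps is at most $\Gamma\log(1/\varepsilon)$.
\end{thm}

\begin{proof}
Almost every $v$ is regular, so Lemma~\ref{lem:track} applies. We may assume that $\beta>0$. The two terms defining $r$ lie in $(0,1]$ on the part of $\mathcal S^*$ with $\alpha\le\beta$, and $v_{\min}\ge\rho$. Hence $r\ge\rho(\alpha_*-\alpha)\sigma_d(J)/\Lambda$ there.

Enlarge $\mathcal S^*$ to the set of all stochastic solutions, and apply the coarea formula~\cite[Section~3.2]{Fe} to $\Phi$. Its normal Jacobian is $(1-\alpha)^{-d}\prod_{i\le d}\sigma_i(J)$, where $J$ is formed with $v=\Phi(x,\alpha)$. The expected number of steps is therefore at most
\[
\frac{17\Lambda}{\rho\vol V}\int_0^\beta\frac{(1-\alpha)^{-d}}{\alpha_*-\alpha}
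\int_{F_\alpha^{-1}((1-\alpha)V)}\ \prod_{i=1}^{d-1}\sigma_i(J)\,dx\,d\alpha .
\]
Since $-A_x$ is the restriction of $J$ to a hyperplane, interlacing gives $\sigma_{i+1}(J)\le\sigma_i(A_x)$. The product is thus at most $\Lambda\prod_{i\le d-2}\sigma_i(A_x)$. By Lemma~\ref{lem:integral}, the whole expression is at most $17\Lambda^2\rho^{-1}\Gamma\log(3\Lambda/\varepsilon)$. Enlarging the constant in~\eqref{Gamma} gives the claim.
\end{proof}

\begin{rem}
The perturbation can be made by the algorithm itself. If $\rho\le\varepsilon$, the output has residual at most $2\varepsilon$ for the unperturbed vector $\bar v$.
\end{rem}

\section{Curves with many S-bends}\label{sec:bends}

We now build $k$ nearly independent S-bends whose parameter ranges are nested. As in the mountain-climbing problem~\cite{Wh}, a path that traverses them all must backtrack, and each bend triples the number of passages.

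A state of mass about $1/k$ meets itself with probability only about $k^{-2}$. We obtain stronger feedback by sending the signals of all the bends through a Hadamard matrix and back. This gives each state a feedback of size $k^{-3/2}$, matching the scale in Theorem~\ref{thm:cover}. In the next theorem and its proof, constants depend only on $m$ and $\alpha_0$.

\begin{thm}\label{thm:lower}
Let $m\ge2$ and $\alpha_0\in(1/m,1)$. There is $c_0>0$ such that the following holds for every sufficiently large power of two $k$. Suppose that a stochastic $\bar v>0$ has at least $10k$ entries in an interval $[\nu,2\nu]$ with $\nu\le c_0k^{-3/2}$. Then there is a stochastic $R$ such that, for every stochastic $v$ with $|v-\bar v|\le k^{-8}\bar v$:
\begin{enumerate}
\item Along every continuous path of solutions in $\Z\times[0,1)$ from $(v,0)$ to the hyperplane $\alpha=\alpha_0+1/k$, the difference $\alpha-\alpha_0$ changes sign at least $3^k$ times. The path has length at least $c\,3^k\nu/k^2$.
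\item Equation~\eqref{mlpr} has at least $3^k$ stochastic solutions for $\alpha=\alpha_0$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{The tensor.} Let $\mathcal A$ be a set of $10k$ indices with $\bar v_i\in[\nu,2\nu]$, and put $\bar s=\bar v(\mathcal A)\le20k\nu$. Fix $q\in(0,1)$ with $\alpha_0qm>1$. Let $K$ be an $n\times n$ matrix, specified below, with $|K_{ij}|\le\min(q/m,1-q)$. For $i\in\mathcal A$ set
\[
R_{i,(j_1,\dots,j_m)}=q\,\frac{\#\{a:j_a=i\}}{\#\{a:j_a\in\mathcal A\}}+\mathbf 1_{\{j_1=i\}}K_{ij_2},
\]
where $0/0=0$. These entries are nonnegative and sum to at most $1$ in each column. Put the remaining mass in one row outside $\mathcal A$, which exists since $\bar s<1$. For $x\in\Z$ and $i\in\mathcal A$,
\[
R_ix^{\otimes m}=x_i\bigl(q\phi(s)+(Kx)_i\bigr),\qquad s=x(\mathcal A),\quad\phi(s)=\sum_{j=0}^{m-1}(1-s)^j .
\]
Writing $D=1-\alpha q\phi(s)$, every stochastic solution thus satisfies
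\begin{equation}\label{active}
x_i\bigl(D-\alpha(Kx)_i\bigr)=(1-\alpha)v_i\qquad(i\in\mathcal A).
\end{equation}

The function $\phi$ decreases from $m$ to $1$ on $[0,1]$, so $\alpha_0q\phi(s_*)=1$ for a constant $s_*\in(0,1)$. By the intermediate value theorem, there is $s_0\in(s_*,1)$ such that
\[
s_0D_0=(1-\alpha_0)\bar s,\qquad D_0:=1-\alpha_0q\phi(s_0).
\]
Then $0<D_0\le Ck\nu$, and hence $q\phi(s_0)>1$ for large $k$. Put $g=D_0^2/(\alpha_0(1-\alpha_0))$.

Let $W$ be the normalized Sylvester--Hadamard matrix of order $k$. It is symmetric, $W^2=I$, and $|W_{ll'}|=k^{-1/2}$. Set $h=k^{-2}$, $Q=10^6$ and, for $l=1,\dots,k$,
\[
\mu_l=2-\frac lk,\quad p_l(t)=6h+(1+Qh^2\mu_l)t-Qt^3,\quad \tilde p_l(t)=t-6h\sum_{l'}W_{ll'} .
\]
Split $\mathcal A$ into groups $A_1,\dots,A_k,B_1,\dots,B_k$ of five indices each. In each group, let the numbers $\beta_i$ be $1,\dots,5$, shifted so that $\sum\bar v_i\beta_i=0$ over the group. Then $|\beta_i|\le4$. Solving a $5\times5$ Vandermonde system gives weights $c_i=O(1)$ such that, for $|t|\le1/8$,
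\begin{equation}\label{stencil}
\sum_{i\in A_l}\frac{c_i}{1-\beta_it}=p_l(t)+O(|t|^5),\qquad
\sum_{i\in B_l}\frac{c_i}{1-\beta_it}=\tilde p_l(t)+O(|t|^5).
\end{equation}
Define $K_{ij}=g\beta_iW_{ll'}c_j/\bar v_j$ when $(i,j)$ belongs to $A_l\times B_{l'}$ or to $B_l\times A_{l'}$, and $K_{ij}=0$ otherwise. Then $|K_{ij}|\le Ck^{3/2}\nu\le Cc_0$, which meets the requirement on $K$ if $c_0$ is small.

\emph{Reduction to scalar equations.} At a solution with $D>0$, define $y,z\in\mathbb{R}^k$ and scalars $G,\lambda$ by
\begin{gather*}
y_l=\frac{\alpha g}D\sum_{l'}W_{ll'}\sum_{j\in B_{l'}}\frac{c_jx_j}{\bar v_j},\qquad
z_l=\frac{\alpha g}D\sum_{l'}W_{ll'}\sum_{j\in A_{l'}}\frac{c_jx_j}{\bar v_j},\\
G=\frac{g\alpha(1-\alpha)}{D^2}=1+Qh^2\lambda .
\end{gather*}
Equation~\eqref{active} becomes
\begin{equation}\label{xi}
x_i=\frac{(1-\alpha)v_i}{D(1-\beta_iy_l)}\quad(i\in A_l),\qquad
x_i=\frac{(1-\alpha)v_i}{D(1-\beta_iz_l)}\quad(i\in B_l).
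\end{equation}
Let $\mathcal T$ be the set of stochastic solutions with
\[
0\le\alpha\le\alpha_0+1/k,\qquad D>0,\qquad\|y\|_\infty\le3h,\qquad\lambda\le1 .
\]
It contains $(v,0)$, where $y=0$, $G=0$ and $\lambda<-1$.

Write $p(y)=(p_l(y_l))_l$, and similarly $\tilde p(z)$. On $\mathcal T$, \eqref{stencil} and~\eqref{xi} give $z=GW(p(y)+f)$ with $\|f\|_\infty=O(h^5+k^{-8})$. In particular, $\|z\|\le10h\sqrt k$ for large $k$. We may then use~\eqref{stencil} on the groups $B_l$, and obtain $y=GW(\tilde p(z)+\tilde f)$ with
\[
\|\tilde f\|=O(\|z\|^5+k^{-15/2})=O(h^3k^{-3/2}).
\]
Since $W^2=I$, substitution gives $y_l=G^2p_l(y_l)-6hG+O(h^3k^{-3/2})$. In terms of $u_l=y_l/h$, this is
\begin{equation}\label{reduced}
(G-1)\bigl((G+1)u_l+6G\bigr)+Qh^2G^2(\mu_lu_l-u_l^3)=O(h^2k^{-3/2}).
\end{equation}
At $u_l=-3$, the left side is at least $3(G-1)^2+21Qh^2G^2$. At $u_l=3$, it is at most $(G-1)(9G+3)-21Qh^2G^2$. For $0\le G\le1+Qh^2$, these expressions are at least $h^2$ and at most $-h^2$, respectively. Hence $\|y\|_\infty<3h$ on $\mathcal T$.

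\emph{Comparing $\lambda$ with $\alpha$.} Sum~\eqref{xi} over $\mathcal A$, and expand each fraction as $1+\beta_it+\beta_i^2t^2/(1-\beta_it)$. With the weights $\bar v_i$, the linear terms cancel in each group. So on $\mathcal T$,
\begin{equation}\label{mass}
sD=(1-\alpha)\bar s(1+\zeta),\qquad
|\zeta|\le\frac{32}k(\|y\|^2+\|z\|^2)+2k^{-8}\le\frac{Qh^2}{200}.
\end{equation}
In particular, $D$ is bounded away from zero on $\mathcal T$, so $\mathcal T$ is closed. Also,
\[
G=\frac{\alpha(1-\alpha_0)}{\alpha_0(1-\alpha)}\Bigl(\frac s{s_0(1+\zeta)}\Bigr)^2 .
\]
The function $\chi(s,\alpha)=(1-\alpha q\phi(s))/(1-\alpha)$ is nondecreasing in $s$. At $s=s_0$ it is decreasing in $\alpha$, and $\chi(s_0,\alpha_0)=\bar s/s_0$. Thus, if $\alpha\ge\alpha_0$ and $s\le s_0$, then $\chi(s,\alpha)\le\bar s/s_0$, and~\eqref{mass} gives $s\ge s_0(1+\zeta)$. In the same way, $\alpha\le\alpha_0$ and $s\ge s_0$ give $s\le s_0(1+\zeta)$. In all cases we obtain
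\[
G\ge\frac{\alpha/\alpha_0}{(1+|\zeta|)^2}\quad\text{if }\alpha\ge\alpha_0,\qquad
G\le\frac1{(1-|\zeta|)^2}\quad\text{if }\alpha\le\alpha_0 .
\]
It follows that $\alpha\le\alpha_0+O(h^2)<\alpha_0+1/k$ on $\mathcal T$, and that on $\mathcal T$
\begin{equation}\label{sign}
\lambda\le-\tfrac1{25}\ \Longrightarrow\ \alpha<\alpha_0,\qquad
\lambda\ge\tfrac1{25}\ \Longrightarrow\ \alpha>\alpha_0 .
\end{equation}

\emph{Counting the passages.} A path as in the statement starts in $\mathcal T$ and must leave it. By the strict inequalities just proved, it can only leave where $\lambda=1$. Hence it has a subpath in $\mathcal T$ on which $\lambda$ goes from $-1$ to $1$ and stays in $[-1,1]$. We restrict attention to this subpath.

There, \eqref{reduced} gives $(2u_l+6)\lambda=u_l^3-\mu_lu_l+O(k^{-3/2})$. This forces $u_l>-5/2$, so for large $k$
\begin{equation}\label{S}
|\lambda-\psi_l(u_l)|\le\epsilon:=\frac1{100k},\qquad\psi_l(u)=\frac{u^3-\mu_lu}{2u+6}.
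\end{equation}
Let $\lambda_l^+$ and $-\lambda_l^-$ be the maximum and minimum of $\psi_l$ on $[-\sqrt{\mu_l},\sqrt{\mu_l}]$. The maximum is attained at a negative point and the minimum at a positive point. Both $\lambda_l^\pm$ are at most $1/2$, and evaluation at $\mp1/2$ shows that they are at least $1/20$. Since $|\psi_{l-1}(u)|\ge(1+\frac1{2k})|\psi_l(u)|$ for $u^2\le\mu_l$, we have
\[
\lambda_{l-1}^\pm-\lambda_l^\pm\ge\frac1{40k}>2\epsilon\qquad(l\ge2).
\]

Put $I_0=[-1,1]$ and $I_l=[-\lambda_l^-+\epsilon,\lambda_l^+-\epsilon]$. A \emph{passage} over $I_l$ is a time interval with $\lambda\le\min I_l$ at one end, called low, and $\lambda\ge\max I_l$ at the other, called high. Consider a passage over $I_{l-1}$. At its low end, \eqref{S} gives $\psi_l(u_l)<-\lambda_l^-$, so $u_l<-\sqrt{\mu_l}$. At its high end, $\psi_l(u_l)>\lambda_l^+$, so $u_l>\sqrt{\mu_l}$. Going from the low end to the high end, $u_l$ therefore visits the maximizer of $\psi_l$ and afterwards its minimizer. By~\eqref{S}, these two moments cut the passage into three passages over $I_l$.

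By induction, there are $3^k$ consecutive passages over $I_k\supseteq[-\frac1{25},\frac1{25}]$. By~\eqref{sign}, $\alpha-\alpha_0$ changes sign in each of them.

For the length, take $i,i'\in A_k$ with $\beta_i-\beta_{i'}=1$. By~\eqref{xi}, $\log(x_i/x_{i'})=\log(v_i/v_{i'})+y_k+O(h^2)$. In each of the $3^{k-1}$ passages over $I_{k-1}$, the value of $y_k$ changes by more than $2h$. Both $x_i$ and $x_{i'}$ are at least $c\nu$, so one of them changes by at least $c\nu h$. This proves point~1.

For point~2 we use Browder's theorem~\cite{Br}: for a continuous family of self-maps of a compact convex subset of $\mathbb{R}^n$, indexed by a compact interval, some connected component of the set of fixed points meets both ends. Apply it to $x\mapsto x+H(x,\alpha)$ on $\Z$, for $\alpha\in[0,\alpha_0+1/k]$. The component is semialgebraic, so it contains a simple arc joining the two ends. By point~1, this arc contains $3^k$ distinct points with $\alpha=\alpha_0$.
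\end{proof}

\begin{cor}\label{cor:sharp}
Fix $m\ge2$, $\alpha_*\in(1/m,1)$, $b\ge1$ and $\varepsilon\in(0,1/2]$, and allow constants to depend on all four. Let $n$ be large, let $\bar v$ be stochastic with $\bar v_{\min}\ge n^{-b}$, and draw $v$ uniformly from the ball in $\Delta_1$ with centre $\bar v$ and radius $n^{-8}\bar v_{\min}$. Let $N$ be either the number of stochastic solutions at $\alpha_*$ or the number of steps of Algorithm~\ref{alg}. Then
\[
\exp\bigl(c\,\kappa(\bar v)/\log n\bigr)\le\sup_R\E N\le\exp\bigl(C\kappa(\bar v)\log^3n\bigr).
\]
For $\bar v=e/n$,
\[
\exp(cn^{2/3})\le\sup_R\E N\le\exp(Cn^{2/3}\log^3n).
\]
\end{cor}

\begin{proof}
The upper bounds are Theorems~\ref{thm:count} and~\ref{thm:steps}.

For the lower bounds, write $\kappa=\kappa(\bar v)$. The $\kappa$ smallest entries of $\bar v$ lie in $[n^{-b},\kappa^{-3/2}]$. Hence some interval $[\nu,2\nu]$ with $\nu\le\kappa^{-3/2}$ contains $\kappa'\ge\kappa/(1+b\log_2n)$ of them. For $\bar v=e/n$ we can take $\kappa'=\kappa$. Let $k$ be the largest power of two not exceeding $\min(1/10,c_0^{2/3})\kappa'$. Then Theorem~\ref{thm:lower} applies to every $v$ in the ball.

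The choice $\alpha_0=\alpha_*$ gives at least $3^k$ solutions. To bound the number of steps, choose instead $\alpha_0=(1/m+\alpha_*)/2$, and let $v$ be regular. By Lemma~\ref{lem:track}, for large $n$ the algorithm follows $\mathcal S^*$ beyond $\alpha_0+1/k$, advancing by at most $v_{\min}\le3\nu$ per step. It therefore takes at least $c\,3^k/k^2$ steps.
\end{proof}

\begin{rem}
If all but one of the entries of $v$ equal $n^{-2}$, as in a strongly personalized problem, Theorem~\ref{thm:lower} applies with $k\ge cn$. The number of solutions and of S-bends can then be exponential in $n$, for every fixed $\alpha_0\in(1/m,1)$.
\end{rem}

\section{Conclusions}\label{sec:concl}

For fixed order and a fixed damping factor above $1/m$, the number $\kappa$ gives the exponent of both the multiplicity of multilinear Pagerank and the cost of continuation. This holds for the worst tensor, under the small random perturbations of Corollary~\ref{cor:sharp}, and up to logarithmic factors. Uniform teleportation lowers the exponent from $n$ to $n^{2/3}$, and it minimizes $\kappa$ up to a constant factor.

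The estimates are asymptotic, and their constants are too large to describe the small examples tested in~\cite{BP}. We have not determined the correct logarithmic factors, or the behaviour when $m$ grows or $\alpha_*$ tends to $1$ with $n$.

\end{document}
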